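# The Capacity Region of the Two-Source Gaussian Multiple-Access Relay Channel with Feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine the capacity region of the two-source Gaussian multiple-access relay channel (MARC), with private messages and a common message, when the outputs of the relay and the destination are fed back noiselessly to all transmitters. The sources and the destination have one antenna each. The gains, the powers, the nonsingular noise covariance and the number of relay receive antennas are arbitrary. The region (i) unifies Ozarow's feedback theorem and the Gaussian case of the Cover–El Gamal feedback theorem, (ii) can be strictly smaller than the cut-set region, and (iii) can be strictly larger than the decode-and-forward region. It is achieved by a new scheme in which the coherent signal of the sources and the relay cancels the relay noise that linear feedback coding would otherwise pass to the destination. Under the same feedback, we also find the sum capacity for any number of sources with equal gains and equal powers.

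## I. INTRODUCTION

Cover and El Gamal [1] found the capacity of the relay channel when it is degraded, when it is reversely degraded, and when it has feedback. Kramer and van Wijngaarden [2] introduced the MARC, in which several sources share one relay. Extending the three theorems to it is not automatic. For the degraded Gaussian MARC without feedback, for example, the decode-and-forward and cut-set regions differ in general [3].

Osmani-Bojd, Sahebalam and Hodtani [4] sought one MARC region that combines decode-and-forward with the Slepian–Wolf common-message theorem [5] and gives the capacity of important classes. In their codebook, each source superposes its codeword on that of the relay, which is indexed by the previous messages of *both* sources. Each source must therefore know what the relay has decoded. Without that knowledge their region is not achievable in general, since a relay that the destination cannot hear would still give the sources a coherent combining gain. Feedback supplies the missing knowledge, and so leads to the question of which region is the capacity region when feedback is present.

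For the Gaussian channel, the two extreme cases are classical. One source with a relay is covered by [1, Theorem 3]. Two sources without a relay are covered by Ozarow [6], who built on the Schalkwijk–Kailath scheme [7]. Ozarow's result was extended to multiple receive antennas in [8], and to the sum capacity of many symmetric sources in [9]–[11]. For the MARC with relay-to-source feedback, Hou, Koetter and Kramer [12] gave an outer bound and an inner bound in which the sources decode each other's messages, as in [13]. Bross and Wigger [14] used linear feedback coding on a single-source relay channel. We know of no earlier determination of the feedback capacity region of the Gaussian MARC, even in the degraded case.

### A. Motivation and Contribution

The schemes of [1] and [6] do not combine directly. To reach the relay at the best rates, the sources should use Ozarow's scheme. Their inputs then become filtered versions of past noise, including noise at the relay, which the destination never sees. To meet the cut at the destination, however, the signal arriving there must be determined by the messages and the destination's own past.

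We resolve this conflict with two nested predictors. The sources send the error of the relay's prediction of a signal that contains no channel noise. All transmitters then coherently add the difference between the relay's prediction and the destination's prediction. The relay noise cancels in the sum, and the cancellation costs no rate. This construction is the main new idea.

The converse uses the dependence balance of Hekstra and Willems [15], which was applied to Gaussian networks in [11], [16], [17]. Gaussian optimality follows from the rotation method of Geng and Nair [18], as in [11], [17]. We prove the version that we need, which requires no time-sharing variable. No result of [4] is used.

### B. Organization

Section II gives the model and the known regions. Section III states and proves the main theorem. Section IV derives its consequences for special classes, and Section V concludes.

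## II. PRELIMINARIES

### A. Notation

Logarithms are natural and $C(x)=\frac12\log(1+x)$. For $S\subseteq[K]=\{1,\dots,K\}$, $X_S$ is a subvector of $X$ and $R_S=\sum_{k\in S}R_k$. Time is written in parentheses, and $Y^t=(Y(1),\dots,Y(t))$. The symbol $\preceq$ denotes the positive semidefinite order.

### B. The Gaussian MARC with Feedback

There are $K$ sources with real inputs $X=(X_1,\dots,X_K)$, and a relay with real input $X_R$. The output $Y=(Y_R,Y_D)$ consists of the relay's observation $Y_R\in\mathbb R^d$, $d\ge0$, and the destination's observation $Y_D\in\mathbb R$:

$$Y(t)=HX(t)+h_RX_R(t)+Z(t).$$

The noises $Z(t)$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. We write the last row as

$$Y_D=b^TX+cX_R+Z_D,\qquad \operatorname{Var}Z_D=1 .$$

The messages $M_0,\dots,M_K$ are independent and uniform, with rates $R_0,\dots,R_K$. The input $X_k(t)$ is a function of $(M_0,M_k,Y^{t-1})$, and $X_R(t)$ is a function of $Y^{t-1}$. The destination decodes all messages from $Y_D^n$ alone. The expected average powers are at most $P_1,\dots,P_K,P_R>0$.

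The capacity region $\mathcal C$ is the closure of the set of rates achievable with vanishing average error probability. It is convex by time sharing.

### C. Rate Functions and the Cut-Set Region

Put $J=H^T\Sigma^{-1}H$. By the Cauchy–Schwarz inequality, $J\succeq bb^T$. For $X\sim\mathcal N(0,\Gamma)$ define

$$r(\Gamma)=I(X;HX+Z)=\tfrac12\log\det(I+J\Gamma),\qquad i_S(\Gamma)=I(X_S;HX+Z).$$

For $K=2$, let $\Gamma_{1|2}=\operatorname{Var}(X_1|X_2)$, $\Gamma_{2|1}=\operatorname{Var}(X_2|X_1)$, and

$$r_1(\Gamma)=C(J_{11}\Gamma_{1|2})=r-i_{\{2\}},\qquad r_2(\Gamma)=C(J_{22}\Gamma_{2|1})=r-i_{\{1\}} .$$

Call $\Gamma\succeq0$ *admissible* if $\Gamma_{kk}\le P_k$ for all $k$. For such $\Gamma$ put

$$Q(\Gamma)=b^T\Gamma b+\Big(|c|\sqrt{P_R}+\sum_k|b_k|\sqrt{P_k-\Gamma_{kk}}\Big)^2 .$$

By the Cauchy–Schwarz inequality, $Q(\Gamma)$ is the maximum of $\mathbb E(b^TX+cX_R)^2$ over inputs that meet the power constraints and whose second-moment matrix dominates $\operatorname{diag}(\Gamma,0)$. Hence $Q$ is concave, and

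$$\Gamma\preceq\Gamma'\ \Longrightarrow\ Q(\Gamma)\ge Q(\Gamma').\tag{1}$$

For $K=2$ and $R_0=0$, the cut-set region is the union over admissible $\Gamma$ of

$$R_1\le r_1(\Gamma),\quad R_2\le r_2(\Gamma),\quad R_1+R_2\le\min\{r(\Gamma),\,C(Q(\Gamma))\}.\tag{2}$$

### D. Ozarow's Region

Consider the channel $X_1+X_2+Z$ with noise variance $N$ and powers $F_1,F_2$. Its feedback capacity region $\mathcal O(F_1,F_2)$ is the union over $\rho\in[0,1]$ of [6]

$$R_k\le C\Big(\frac{F_k(1-\rho^2)}{N}\Big),\qquad R_1+R_2\le C\Big(\frac{F_1+F_2+2\rho\sqrt{F_1F_2}}{N}\Big).$$

## III. MAIN THEOREM

**Theorem 1.** *The capacity region of the two-source Gaussian MARC with feedback is the set of nonnegative $(R_0,R_1,R_2)$ such that*

$$R_1\le r_1(\Gamma),\qquad R_2\le r_2(\Gamma),\qquad R_1+R_2\le r(\Gamma),\tag{3a}$$

$$R_0+R_1+R_2\le\min\{r(\Gamma_0),\,C(Q(\Gamma_0))\}\tag{3b}$$

*for some admissible matrices $\Gamma\preceq\Gamma_0$ with*

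$$r(\Gamma)\le r_1(\Gamma)+r_2(\Gamma).\tag{4}$$

When $R_0=0$, we may take $\Gamma_0=\Gamma$ by (1). The capacity region is then the cut-set region (2), restricted by the dependence-balance condition (4).

We first prove a coding lemma and an outer bound, both for any $K$. We then show that they meet for $K=2$.

### A. The Coding Scheme

**Lemma 1.** *Let $\Lambda$ be positive definite or zero, let $W\succeq0$ be diagonal, and let $A=\operatorname{diag}(a_1,\dots,a_K)$, with $A=I$ if $\Lambda=0$. Let $e\sim\mathcal N(0,\Lambda)$, $w\sim\mathcal N(0,W)$ and $Z$ be independent, and put $\nu=H(e+w)+Z$. Suppose that*

$$A\operatorname{Cov}(e\,|\,\nu)A^T=\Lambda .\tag{5}$$

*Let $\Gamma_0\succeq\Lambda+W$ be admissible, with $r(\Gamma_0)\le C(Q(\Gamma_0))$. Then $\mathcal C$ contains every nonnegative tuple with $R_0+R_{[K]}\le r(\Gamma_0)$ and*

$$R_S\le\sum_{k\in S}\log|a_k|+I(w_S;Hw+Z\,|\,w_{S^c})\quad\text{for all }S\subseteq[K].$$

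*Proof.* If $b=0$ and $c=0$, all these rates are zero, so we exclude that case. Put

$$B=|c|\sqrt{P_R}+\sum_k|b_k|\sqrt{P_k-(\Gamma_0)_{kk}},\qquad D=1+b^T\Gamma_0b+B^2 .$$

The hypothesis says that $e^{2r(\Gamma_0)}\le D$.

Padding a code with silence reduces its powers and its rates by the same factor. It therefore suffices to use powers that exceed the given ones by an arbitrarily small amount. In particular, we may first raise the powers slightly, which preserves the hypotheses and makes $B>0$.

We construct a linear code on frames of $m$ channel uses, and then code across frames.

*Frame variables:* Choose $\varepsilon>0$ with $\varepsilon I\preceq\Lambda$, or $\varepsilon=0$ if $\Lambda=0$. Take independent variables

$$\theta^0\sim\mathcal N(0,\Lambda-\varepsilon I),\quad \theta^p\sim\mathcal N(0,\varepsilon I),\quad w(t)\sim\mathcal N(0,W),\quad u(t)\sim\mathcal N(0,\Gamma_0-\Lambda-W),$$

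and independent centered Gaussian scalars $v(t)$, whose variances are chosen below. Put $\theta=\theta^0+\theta^p$. Table I groups these variables, and we write $\Xi=(\Xi_0,\dots,\Xi_K)$.

TABLE I: Inputs of a frame

| Input | Known to | New information carried |
|---|---|---|
| $\Xi_0=(\theta^0,u^m)$ | all sources | common message |
| $\Xi_k=(\theta^p_k,w_k^m)$ | source $k$ | private message $k$ |
| $V=v^m$ | all sources and the relay | none; it depends on the previous block |

*First layer:* This layer is Ozarow's scheme in the state-space form of [10], with a common signal added. Let $L$ be a matrix with $L\nu=\mathbb E[e|\nu]$, taking $L=0$ if $\Lambda=0$. Set $e(1)=\theta$ and

$$X^\circ(t)=e(t)+w(t)+u(t),\qquad Y^\circ(t)=HX^\circ(t)+Z(t),$$

$$e(t+1)=A\Big(e(t)-L\big(Y^\circ(t)-Hu(t)\big)\Big).$$

Since $A$ is diagonal, source $k$ can compute $X_k^\circ(t)$ from $\Xi_0$, $\Xi_k$ and the past of $Y^\circ$.

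By (5) and induction, $e(t)\sim\mathcal N(0,\Lambda)$ is independent of the $u$'s and the past of $Y^\circ$. Thus $X^\circ(t)\sim\mathcal N(0,\Gamma_0)$ is independent of that past, and the $Y^\circ(t)$ are i.i.d.

Define $\hat\Phi(t)=\sum_{j<t}A^{t-j}LY^\circ(j)$. Unrolling the recursion gives

$$\Phi(t):=X^\circ(t)+\hat\Phi(t)=A^{t-1}\theta+w(t)+u(t)+\sum_{j<t}A^{t-j}LHu(j).\tag{6}$$

The point of (6) is that $\Phi(t)$ is a function of $\Xi$ and *contains no channel noise*. Put

$$\tilde Y(t)=Y^\circ(t)+H\hat\Phi(t)=H\Phi(t)+Z(t).$$

The map from $Y^\circ$ to $\tilde Y$ is linear and triangular with unit diagonal. Therefore

$$I(\Xi;Y^{\circ m})=h(Y^{\circ m})-h(Z^m)=m\,r(\Gamma_0).\tag{7}$$

*Second layer:* The last component of $\tilde Y(t)$ is $\tilde Y_D(t)=b^T\Phi(t)+Z_D(t)$. Let $\hat Y_D(t)=\mathbb E[\tilde Y_D(t)\,|\,\tilde Y_D^{t-1}]$, and let $d_t$ be the variance of the prediction error. Give $v(t)$ the variance $\max\{D-d_t,0\}$, and put

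$$q(t)=b^T\hat\Phi(t)-\hat Y_D(t)+v(t).$$

This is a linear function of $v(t)$ and the past of $Y^\circ$. The transmitted signals are

$$X_k(t)=X_k^\circ(t)+\operatorname{sgn}(b_k)\sqrt{P_k-(\Gamma_0)_{kk}}\;\frac{q(t)}B,\qquad X_R(t)=\operatorname{sgn}(c)\sqrt{P_R}\;\frac{q(t)}B .$$

Then $Y(t)-Y^\circ(t)$ is a fixed vector times $q(t)$. By induction, every transmitter can compute $q(t)$ and recover $Y^\circ(t)$ from the feedback. The destination receives

$$Y_D(t)=Y_D^\circ(t)+q(t)=\tilde Y_D(t)-\hat Y_D(t)+v(t).\tag{8}$$

The variables (8) are independent, with variances $\max\{D,d_t\}$. Given $(\Xi,V)$, the vector $Y_D^m$ is a constant plus a unit triangular transform of $Z_D^m$. Hence

$$I(\Xi,V;Y_D^m)\ge\frac m2\log D\ge m\,r(\Gamma_0).\tag{9}$$

*Power of the second layer:* The $d_t$ do not depend on $m$. We claim that

$$\limsup_{t\to\infty}d_t\le e^{2r(\Gamma_0)}\le D.\tag{10}$$

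Let $p(x)=\sum_{i=0}^{\kappa}p_ix^i$ be the monic polynomial of least degree with $b^Tp(A)\Lambda=0$. Put $G(t)=\sum_ip_i\tilde Y_D(t+i)$.

By (6), the terms of $G(t)$ that involve $\theta$, or $u(j)$ with $j<t$, vanish. What remains is a fixed linear function of $(u,w,Z)$ at times $t,\dots,t+\kappa$. So $G$ is stationary, and $\sigma_t^2=\operatorname{Var}(G(t)|G^{t-1})$ decreases to a limit $\sigma^2\ge1$. Since $p$ is monic and $G^{t-1}$ is a function of $\tilde Y_D^{t+\kappa-1}$, we have $d_{t+\kappa}\le\sigma_t^2$.

The map $\tilde Y_D^n\mapsto(\tilde Y_D^\kappa,G^{n-\kappa})$ has determinant one. Conditioning further on all of $(u,w,Z)$ gives

$$h(\tilde Y_D^n)=h(G^{n-\kappa})+h(\tilde Y_D^\kappa\,|\,G^{n-\kappa})\ge\frac{n-\kappa}2\log(2\pi e\sigma^2)+h(b^T\theta,\dots,b^TA^{\kappa-1}\theta).$$

The last term is absent if $\kappa=0$, and is otherwise finite by the minimality of $p$. On the other hand, (7) gives

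$$h(\tilde Y_D^n)-\frac n2\log(2\pi e)=I(\Xi;\tilde Y_D^n)\le n\,r(\Gamma_0).$$

Letting $n\to\infty$ yields $\sigma^2\le e^{2r(\Gamma_0)}$, which proves (10).

Now $q(t)$ is independent of $(X^\circ(t),Z(t))$. By (8) and (10),

$$\operatorname{Var}q(t)=\max\{D,d_t\}-1-b^T\Gamma_0b\longrightarrow B^2 .$$

As $m\to\infty$, the average powers in a frame therefore tend to limits that are at most $P_k$ and $P_R$.

*Private rates:* By the chain rule and the independence of the inputs,

$$I(\Xi_S;Y^{\circ m}|\Xi_0,\Xi_{S^c})\ge I(\theta^p_S;\tilde Y^m|\Xi_0,\theta^p_{S^c})+m\,I(w_S;Hw+Z|w_{S^c}).$$

Suppose $\Lambda\succ0$. Put $\Theta=\Lambda^{-1}$ and $J'=H^T(\Sigma+HWH^T)^{-1}H$. Condition (5) reads $J'=A^T\Theta A-\Theta$, so

$$O:=\sum_{t=0}^{m-1}(A^t)^TJ'A^t=(A^m)^T\Theta A^m-\Theta .$$

Given $\Xi_0$, the observation $\tilde Y(t)$ is equivalent to $HA^{t-1}\theta^p+Hw(t)+Z(t)$. Since $\varepsilon\Theta\preceq I$,

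$$I(\theta^p_S;\tilde Y^m|\Xi_0,\theta^p_{S^c})=\tfrac12\log\det(I+\varepsilon O_{SS})\ge m\sum_{k\in S}\log|a_k|+\tfrac12\log\det(\varepsilon\Theta_{SS}).$$

If $\Lambda=0$, every $\log|a_k|$ is zero. In both cases,

$$\frac1mI(\Xi_S;Y^{\circ m}|\Xi_0,\Xi_{S^c})\ge\sum_{k\in S}\log|a_k|+I(w_S;Hw+Z|w_{S^c})-O(1/m).\tag{11}$$

*Random codebook generation:* Fix a large $m$. Restarting the linear code in each frame produces memoryless Gaussian channels $\Xi\to Y^{\circ m}$ and $(\Xi,V)\to Y_D^m$. On them we use block Markov superposition coding with backward decoding [19], with a codebook indexed as in [4].

There are $N+1$ blocks of $n$ frames. Block $j\le N$ carries a fresh message tuple $M^{(j)}$, while $M^{(0)}$ and $M^{(N+1)}$ are fixed. For each block and each possible previous tuple $s$, generate independent codewords

$$V^n(s),\qquad \Xi_0^n(s,m_0),\qquad \Xi_k^n(s,m_0,m_k),\quad k\in[K],$$

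whose frames are i.i.d. with the laws above.

*Encoding:* At the start of block $j$, all transmitters hold the same estimate $\hat s$ of $M^{(j-1)}$. They run the linear code with the codewords indexed by $\hat s$ and the fresh messages. The relay needs only $V^n(\hat s)$.

*Decoding and error analysis:* After block $j$, all transmitters apply the same joint typicality decoder to the same sequence $Y^\circ$. They therefore agree on their next estimate. This is the multiple-access problem with a common message [5]. Its error probability vanishes as $n\to\infty$ if

$$mR_S<I(\Xi_S;Y^{\circ m}|\Xi_0,\Xi_{S^c})\quad\text{whenever }R_S>0,\qquad m(R_0+R_{[K]})<I(\Xi;Y^{\circ m}).$$

The destination decodes backward. Knowing $M^{(j)}$, it looks for the $s$ whose codewords in block $j$ are jointly typical with its output. A wrong $s$ changes *all* the codewords, so the only condition is

$$m(R_0+R_{[K]})<I(\Xi,V;Y_D^m).$$

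Whatever $\hat s$ is, the frames of a block are i.i.d. with the designed law, so their energies obey the law of large numbers. A transmitter about to exceed its slightly enlarged budget falls silent, and we count this as an error. Its probability vanishes, so a good deterministic codebook exists. Letting $n$, $N$ and $m$ grow, the lemma follows from (7), (9) and (11). ∎

*Remark 1.* Two consecutive real channel uses form one complex use with circularly symmetric noise. Take all frame variables circularly symmetric, replace transposes by conjugate transposes, and measure variances and information per real dimension. The proof is then unchanged. So Lemma 1 also holds for complex diagonal $A$ and Hermitian $\Lambda,\Gamma_0$.

### B. The Outer Bound

**Lemma 2.** *Let $X\in\mathbb R^K$ have finite second moments, and let $Y=HX+Z$ with $Z$ independent of $(X,T)$. There is a matrix $0\preceq\Gamma\preceq\mathbb E\operatorname{Cov}(X|T)$ such that*

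$$r(\Gamma)=I(X;Y|T),\qquad i_S(\Gamma)\le I(X_S;Y|T)\quad\text{for all }S.$$

*Proof.* Call a pair $(X,T)$ *feasible* if its value of $I(X;Y|T)$ equals that of the given pair, and its values of $\mathbb E\operatorname{Cov}(X|T)$ and of every $I(X_S;Y|T)$ are no larger. These quantities are averages of translation-invariant functionals of the conditional law of $X$. By Carathéodory's theorem, any pair can be replaced, with the same averages, by a mixture $(\pi_j,\mu_j)$ of a bounded number of centered laws.

*Some feasible mixture minimizes $\operatorname{tr}\mathbb E\operatorname{Cov}(X|T)$.* Take a minimizing sequence along which the weights converge. A component with $\pi_j\to0$ has covariance $O(1/\pi_j)$. Its contribution to $I(X;Y|T)$ tends to zero, and deleting it can only lower the other averages.

The remaining components have bounded second moments. Along a subsequence they converge weakly to centered laws. The covariance and $I(X_S;Y)$ are lower semicontinuous under this convergence, and $I(X;Y)$ is continuous. To see the continuity, note that the densities $f$ of $Y$ converge pointwise and are bounded by a constant $f_0$, and that

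$$|f\log f|\le f\cdot(|y|+|\log f_0|)+e^{-|y|}.$$

The second moments thus control the tails of the entropy integrals uniformly. So the limit is feasible and minimal. From now on $(X,T)$ is this minimizer, and $\Gamma=\mathbb E\operatorname{Cov}(X|T)$.

*The minimizer has a Gaussian output.* Let $(X',T',Y')$ be an independent copy, and put $\bar T=(T,T')$. For an angle $\varphi$ let

$$X^+=X\cos\varphi+X'\sin\varphi,\qquad X^-=-X\sin\varphi+X'\cos\varphi,$$

and define $Y^\pm$ in the same way. The rotated noises are again independent $\mathcal N(0,\Sigma)$ vectors. The chain rule gives

$$2I(X;Y|T)=I(X^+;Y^+|\bar T)+I(X^-;Y^-|\bar T,Y^+),$$

$$2I(X_S;Y|T)\ge I(X_S^+;Y^+|\bar T)+I(X_S^-;Y^-|\bar T,Y^+).$$

The equal mixture of the pairs $(X^+,\bar T)$ and $(X^-,(\bar T,Y^+))$ has average conditional covariance $\Gamma-\frac12\mathbb E[\eta\eta^T]$, where $\eta=\mathbb E[X^-|\bar T,Y^+]$. It is therefore feasible, and minimality forces $\eta=0$ almost surely.

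Let $\psi_j$ and $\Gamma^{(j)}$ be the characteristic function and covariance of $\mu_j$. For every vector $\xi$ we have $\mathbb E[X^-e^{\mathrm i\xi^TY^+}|\bar T=(j,l)]=0$. With $x=H^T\xi$, this says

$$\sin\varphi\;\nabla\psi_j(x\cos\varphi)\,\psi_l(x\sin\varphi)=\cos\varphi\;\psi_j(x\cos\varphi)\,\nabla\psi_l(x\sin\varphi).$$

Dividing by $\sin\varphi$ and letting $\varphi\to0$ gives $\nabla\psi_j(x)=-\psi_j(x)\Gamma^{(l)}x$. Averaging over $l$ and integrating along the ray through $x$ gives $\psi_j(x)=e^{-x^T\Gamma x/2}$.

Thus $HX\sim\mathcal N(0,H\Gamma H^T)$ for every value of $T$, and $I(X;Y|T)=r(\Gamma)$. Finally, $h(Y|X_S,T)\le h(Y|X_S)$, which is at most its value for a Gaussian input of covariance $\Gamma$. Hence $I(X_S;Y|T)\ge i_S(\Gamma)$. ∎

**Lemma 3.** *For any $K$ and any tuple in $\mathcal C$, there are admissible $\Gamma\preceq\Gamma_0$ such that*

$$r(\Gamma)=R_{[K]},\qquad i_S(\Gamma)\le R_S\quad\text{for all }S,\tag{12}$$

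$$R_0+R_{[K]}\le\min\{r(\Gamma_0),\,C(Q(\Gamma_0))\}.\tag{13}$$

*This also holds if some of the powers are zero.*

*Proof.* Consider codes of length $n$ with vanishing error. Let $\tau$ be an independent uniform time index, and put

$$T_0=(\tau,Y^{\tau-1}),\quad T=(T_0,M_0),\quad X=X(\tau),\quad Y'=HX+Z(\tau).$$

The input $X_R(\tau)$ is a function of $T_0$. The chain rule and Fano's inequality give

$$I(X;Y'|T)=\tfrac1nI(M_{[K]};Y^n|M_0)=R_{[K]}+o(1),$$

$$I(X_S;Y'|T)\le\tfrac1nI(M_S;Y^n|M_0)\le R_S+o(1).$$

Apply Lemma 2 to obtain $\Gamma$, and put $\Gamma_0=\mathbb E\operatorname{Cov}(X|T_0)$. Then $\Gamma_0$ is admissible and $\Gamma\preceq\mathbb E\operatorname{Cov}(X|T)\preceq\Gamma_0$.

Fano's inequality and the maximum entropy bound also give

$$R_0+R_{[K]}-o(1)\le I(X;Y'|T_0)\le r(\Gamma_0),$$

$$R_0+R_{[K]}-o(1)\le\tfrac1nI(M_0,M_{[K]};Y_D^n)\le C\big(\mathbb E(b^TX+cX_R(\tau))^2\big)\le C(Q(\Gamma_0)).$$

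The last step holds because the second-moment matrix of $(X,X_R(\tau))$ dominates $\operatorname{diag}(\Gamma_0,0)$.

The admissible matrices form a compact set, $r$ and $Q$ are continuous, and each $i_S$ is lower semicontinuous. Passing to a subsequence proves (12) and (13) for achievable tuples, and in the same way for their limits. ∎

### C. Proof of the Theorem

*Converse:* For $K=2$, (12) gives $R_k\le r_k(\Gamma)$ and $r(\Gamma)=R_1+R_2\le r_1(\Gamma)+r_2(\Gamma)$. Together with (13), these are (3) and (4).

*Achievability:* Let (3) and (4) hold. We first shrink the two matrices until the sum constraints are tight.

The pentagon (3a) has five vertices, some of which may coincide. Attach a covariance matrix to each:

- $\Gamma$ to $(r_1,r-r_1)$ and to $(r-r_2,r_2)$;
- $\operatorname{diag}(\Gamma_{1|2},0)$ to $(r_1,0)$;
- $\operatorname{diag}(0,\Gamma_{2|1})$ to $(0,r_2)$;
- $0$ to the origin.

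Each matrix is at most $\Gamma$ and satisfies (12) at its vertex. For the first two vertices this uses (4).

Write $(R_1,R_2)$ as a convex combination of the vertices. Let $T$ select a vertex with these weights, and let $X$ be conditionally Gaussian with the attached covariance. Lemma 2 gives a matrix below $\Gamma$ that satisfies (12) at $(R_1,R_2)$. Rename it $\Gamma$. It still satisfies (4).

Next move $\Gamma_0$ along the segment toward $\Gamma$ until $r(\Gamma_0)=R_0+R_1+R_2$. By (1), we then have $r(\Gamma_0)\le C(Q(\Gamma_0))$.

Now $(R_1,R_2)$ lies between the corners $(r_1,r-r_1)$ and $(r-r_2,r_2)$ of the new $\Gamma$. By convexity and symmetry, it suffices to achieve $(R_0,r_1,r-r_1)$. We apply Lemma 1 in three cases.

*1) $\Gamma$ is diagonal:* Take $\Lambda=0$ and $W=\Gamma$.

*2) $r=r_1$:* Take $\Lambda=0$ and $W=\operatorname{diag}(\Gamma_{1|2},0)$.

*3) $\Gamma_{12}\ne0$ and $r>r_1$:* By (4), $r_2>0$, so $\Gamma\succ0$. For $0\le x<\Gamma_{1|2}$ put $W=\operatorname{diag}(x,0)$ and $\Lambda=\Gamma-W\succ0$. With $e,w,\nu$ as in Lemma 1, define the continuous function

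$$\Delta(x)=I(e_1;\nu|e_2)+I(e_2;\nu|e_1)-I(e;\nu)=I(e_1;e_2|\nu)-I(e_1;e_2).$$

By (4), $\Delta(0)\ge0$. As $x\uparrow\Gamma_{1|2}$, both $\operatorname{Var}(e_1|e_2)$ and $\operatorname{Var}(e_2|e_1)$ tend to zero, while $I(e;\nu)\ge I(e_2;\nu)=r-r_1>0$. So $\Delta$ becomes negative, and it has a zero.

At that zero, the correlation coefficient of $(e_1,e_2)$ has the same absolute value before and after conditioning on $\nu$. Thus (5) holds with $a_k^2=\Lambda_{kk}/\operatorname{Var}(e_k|\nu)$ and a suitable sign of $a_1a_2$. Moreover,

$$\log|a_2|=I(e_2;\nu)=r-r_1,\qquad \log|a_1a_2|+I(w_1;Hw+Z)=I(e;\nu)+I(w;\nu|e)=r.$$

The bounds of Lemma 1 on the private rates are therefore $R_1\le r_1$, $R_2\le r-r_1$ and $R_1+R_2\le r$. This completes the proof. ∎

## IV. CONSEQUENCES OF THE THEOREM

Throughout this section the feedback is that of Section II-B, and $R_0=0$.

### A. The Cover–El Gamal and Ozarow Theorems

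If the second column of $H$ is zero, Theorem 1 gives

$$\max_{0\le x\le P_1}\min\Big\{C(J_{11}x),\ C\Big(b_1^2x+\big(|c|\sqrt{P_R}+|b_1|\sqrt{P_1-x}\big)^2\Big)\Big\}.$$

This is the Gaussian case of [1, Theorem 3].

If there is no relay output, or if the channel is reversely degraded, then $J=bb^T$. In that case $r(\Gamma)\le C(Q(\Gamma))$ for every admissible $\Gamma$. The relay is useless, and the region is Ozarow's.

### B. The Degraded Gaussian MARC

**Corollary 1.** *Let $Y_R=X_1+X_2+Z_R$ and $Y_D=Y_R+X_R+Z'$, with independent noises of variances $N$ and $1-N$, where $0<N<1$. With feedback, $(R_1,R_2)$ is in the capacity region if and only if, for some $F_k\in[0,P_k]$,*

$$(R_1,R_2)\in\mathcal O(F_1,F_2),\qquad (1-N)\big(e^{2(R_1+R_2)}-1\big)\le\Big(\sqrt{P_R}+\sqrt{P_1-F_1}+\sqrt{P_2-F_2}\Big)^2 .$$

*Proof.* Here $J=bb^T/N$ with $b=(1,1)^T$. Any $\Gamma$ satisfying (12) has $b^T\Gamma b=N(e^{2(R_1+R_2)}-1)$. For such a $\Gamma$, the condition $R_1+R_2\le C(Q(\Gamma))$ is the displayed inequality with $F_k=\Gamma_{kk}$. Necessity follows from Lemma 3 and (1).

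For sufficiency, apply Lemma 3 to Ozarow's channel with powers $F_k$, which has the same $J$. This gives a $\Gamma$ satisfying (12) with $\Gamma_{kk}\le F_k$. Theorem 1 then applies with $\Gamma_0=\Gamma$. ∎

### C. Any Number of Symmetric Sources

Call the channel *symmetric* if all $P_k$ equal $P$ and all columns of $H$ equal a vector $h\neq0$. Let $\beta$ be the common value of the $b_k$. Put $g=h^T\Sigma^{-1}h\ge\beta^2$, $\gamma=|c|\sqrt{P_R}$, and

$$F(R)=\frac{(e^R-e^{-R})^2}{gK^2(1-e^{-2R/K})},\qquad F(0)=0 .$$

**Theorem 2.** *For every $K$, the sum capacity of the symmetric Gaussian MARC with feedback is the largest $R$ such that*

$$F(R)\le P,\qquad \Big(1-\frac{\beta^2}g\Big)(e^{2R}-1)\le\Big(\gamma+K|\beta|\sqrt{P-F(R)}\Big)^2.\tag{14}$$

For $g=\beta^2$, this is the sum capacity of the symmetric multiple-access channel found in [9], [11].

*Proof.* Let $R>0$. For achievability we use the roots of unity of Kramer [9]. Put $a=e^{R/K}$, $\omega=e^{2\pi\mathrm i/K}$, $a_k=a\omega^k$ and $W=0$. The vectors $f_j=(\omega^{jk})_{k\in[K]}$, $j\in[K]$, are orthogonal, and $f_K=\mathbf 1$. The matrix

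$$\Theta=\sum_{t\ge1}(A^*)^{-t}JA^{-t}=\frac g{1-a^{-2K}}\sum_{j=1}^Ka^{-2j}f_jf_j^*$$

satisfies $A^*\Theta A=\Theta+J$. Hence (5) holds for

$$\Lambda=\Theta^{-1}=\frac{1-a^{-2K}}{gK^2}\sum_{j=1}^Ka^{2j}f_jf_j^* .$$

Every diagonal entry of $\Lambda$ equals $F(R)$, which also shows that $F$ is increasing. Moreover, $g\,\mathbf 1^T\Lambda\mathbf 1=e^{2R}-1$, so $r(\Lambda)=R$. Condition (14) says exactly that $\Gamma_0=\Lambda$ is admissible and $r(\Lambda)\le C(Q(\Lambda))$. Lemma 1 and Remark 1 give the rate $R/K$ to each source.

For the converse, convexity and symmetry let us assume $R_k=R/K$. Take $\Gamma$ from Lemma 3. For $X\sim\mathcal N(0,\Gamma)$, the statistic $\sqrt g\,\mathbf 1^TX+\mathcal N(0,1)$ is sufficient and has variance $e^{2R}$. The condition $i_{\{k\}}(\Gamma)\le R/K$ therefore reads

$$g\,(\Gamma\mathbf 1)_k^2\le\Gamma_{kk}\,e^{2R}(1-e^{-2R/K}).$$

Take square roots, sum over $k$, and use $g\,\mathbf 1^T\Gamma\mathbf 1=e^{2R}-1$. This gives

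$$F(R)\le\Big(\frac1K\sum_k\sqrt{\Gamma_{kk}}\Big)^2\le\frac1K\sum_k\Gamma_{kk}\le P .$$

By concavity, $\sum_k\sqrt{P-\Gamma_{kk}}\le K\sqrt{P-F(R)}$. Substituting this in $R\le C(Q(\Gamma))$ gives (14). ∎

### D. Comparison with the Cut-Set Bound and Decode-and-Forward

By the *decode-and-forward region* we mean the union of

$$R_k\le I(X_k;Y|X_{3-k},U,X_R),\qquad R_1+R_2\le\min\{I(X_1,X_2;Y|X_R),\,I(X_1,X_2,X_R;Y_D)\}$$

over all laws $p(u,x_R)p(x_1|u,x_R)p(x_2|u,x_R)$ that meet the power constraints. It credits the relay with both outputs. By the chain rule, with $U=U_0$, it contains the region of [4] at $R_0=0$.

**Corollary 2.** *Consider a symmetric two-source channel with feedback and $\beta\ne0$. Let $R^*$ be its sum capacity.*

*(a) The cut-set bound on the sum rate equals $R^*$ if and only if*

$$\gamma\,(e^{2R^*}-1)\ge2|\beta|\sqrt{P-F(R^*)}.\tag{15}$$

*(b) The supremum of the sum rate over the decode-and-forward region is strictly less than $R^*$.*

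*Proof.* The functions $r_1+r_2$, $r$ and $Q$ are concave and invariant under exchanging the sources. We may thus restrict to matrices with eigenvalue $y$ on $(1,1)$ and eigenvalue $z$ on $(1,-1)$. For these,

$$r=C(2gy),\qquad r_1=r_2=C\Big(\frac{2gyz}{y+z}\Big),\qquad Q=2\beta^2y+\Big(\gamma+2|\beta|\sqrt{P-\tfrac{y+z}2}\Big)^2 .$$

The point $y(R)=(e^{2R}-1)/(2g)$, $z(R)=e^{-R}y(R)$ has $r=r_1+r_2=R$ and diagonal entries $F(R)$. Note that $R^*>0$, because $\beta\neq0$.

(a) Consider this point at $R=R^*$. By concavity, $r$ and $r_1+r_2$ can both be increased only in directions $(dy,dz)=(1,s)$ with $s>-e^{-2R^*}$. If $F(R^*)=P$, admissibility requires $s\le-1$. The cut-set bound is then tight, and (15) holds.

If $F(R^*)<P$, then $C(Q)=R^*$ at this point. The derivative of $Q$ in the direction $(1,s)$ is positive exactly when $1+s<4\beta^2/\lambda$, where

$$\lambda=4\beta^2+\frac{2|\beta|\gamma}{\sqrt{P-F(R^*)}} .$$

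So the cut-set bound exceeds $R^*$ exactly when $1-e^{-2R^*}<4\beta^2/\lambda$. This is the negation of (15).

(b) Let $R$ be a sum rate in the decode-and-forward region. The matrix $\mathbb E\operatorname{Cov}(X|U,X_R)$ is diagonal. By the maximum entropy bound, the mean of its diagonal entries is at least $(e^R-1)/g$. It is dominated by $\Gamma_0=\mathbb E\operatorname{Cov}(X|X_R)$, and $R\le\min\{r(\Gamma_0),C(Q(\Gamma_0))\}$.

After symmetrization, $\Gamma_0$ therefore has $y\ge y(R)$ and $z\ge(e^R-1)/g$. By (1), $R$ satisfies (14) with

$$F(R)=\frac{(e^R-1)(e^R+2+e^{-R})}{4g}\quad\text{replaced by}\quad\frac{(e^R-1)(e^R+3)}{4g}.$$

The modified conditions define a closed interval of rates starting at zero. They fail at $R^*$, since one condition of (14) is tight there and the new function is strictly larger. ∎

For example, take the degraded channel of Corollary 1 with $N=1/4$, $P_1=P_2=43/64$ and $P_R=1/16$. Then $g=4$ and $F(\log2)=9/32$, and the second condition of (14) is tight at $R=\log2$. The sum capacity is exactly one bit. Condition (15) would read $3/4\ge5/4$, so it fails. Capacity thus lies strictly between the decode-and-forward rate and the cut-set bound.

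## V. CONCLUSION

We found the capacity region of the two-source Gaussian MARC with a common message, for single-antenna sources and destination, when both outputs are fed back to all transmitters. We also found the sum capacity under this feedback for any number of symmetric sources. The cut-set bound must be corrected by dependence balance, and decode-and-forward must be combined with a linear code whose relay noise is cancelled coherently. The results do not cover the MARC without feedback or with only the relay's output fed back, sources or a destination with several antennas, or the full region for three or more sources.
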